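# The Price of Simple Clusters in Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a sample of doubling dimension $d$ in a ball of $\mathbb R^D$, we ask how small a hierarchical partition of it can be when the clusters come from a class of VC dimension $V$ on that ball. Partition size and cluster complexity are the two properties of a tree that enter the label query bound of Kpotufe, Urner and Ben-David (2015) directly.

We determine the trade-off between them. For $V\ge2$ and $D/V\ge\max\{D^{c/d},(cd\ln D)^2\}$, with $c$ an absolute constant, the best tree-growth rate of any randomized data-dependent procedure is $\Theta(d\log(D/V))$. In particular, for a large fixed $d$, large $D$ and $V\le D^{0.99}$, no procedure improves on the worst-case rate of a randomly shifted dyadic tree by more than a constant factor.

## 1. Introduction

Given an unlabeled sample $X_{1:n}$ in $\mathbb R^D$, we study the problem of building a tree of clusters on which its labels can be recovered cheaply. A hierarchical labeler (Dasgupta and Hsu, 2008; Urner et al., 2013) queries a few points in each cluster, accepts the cluster if it looks pure, and otherwise moves to its children. It pays for each cluster it visits, so the tree should be small.

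This is a reason to fit the tree to the data. However, a cluster chosen after seeing the sample can be pure under the distribution and impure on the sample. Kpotufe, Urner and Ben-David (2015), henceforth KUB, handle this by bounding the VC dimension $V$ of the class of all clusters the procedure might produce. Their guarantee therefore asks for two things:

> The tree should have few clusters of each diameter on the sample at hand, and these clusters should come from a simple class fixed in advance.

Each is easy to obtain alone. A sample of doubling dimension $d$ has a tree with at most $2^{dl}$ clusters of diameter at most $2^{-l}$, and any tree fixed in advance has $V\le2$. We determine how nearly both can be had together.

### Background and Overview of Results

A tree has growth rate $\kappa$ if its level $l$ has at most $2^{\kappa l}$ clusters. For target error $\epsilon$, Theorem 7 of KUB assumes

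$$n\ \ge\ 81\,\big(16V\ln 2n+\ln(8/\delta)\big)/\epsilon^2. \tag{1}$$

It then bounds the number of queries by $2^{\kappa l}(2\kappa l)\,n\epsilon$, plus a term measuring the impurity of level $l$. Random projection trees and randomly oriented $k$-d trees attain $\kappa=O(d\log d)$ (Dasgupta and Freund, 2008; Vempala, 2012). KUB argue that $V$ can be expected to be small too when the whole data space has doubling dimension $d$.

The bound on $\kappa$ needs only the *sample* to have low dimension. One would like the same for $V$, since a little noise makes the support of a distribution high-dimensional while barely changing a sample. We show that no procedure achieves this. In the range stated in the abstract, the optimal growth rate is

$$\kappa\ \asymp\ d\log(D/V)$$

(Theorem 6). So for a large fixed $d$, any rate independent of $D$ requires $V\ge D^{1-c/d}$ once $D$ is large.

The effect on labeling is severe. Let $\epsilon$ be small and $n^{1+c/d}\ln D\le D$. For every procedure satisfying (1), there is a noiseless problem with two well-separated classes on which KUB's labeler requests all $n$ labels with probability at least $1/2$. With an unrestricted tree it would request $O(\ln(1/\delta)/\epsilon)$ (Corollary 7).

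The main step is an inequality for VC classes on a torus (Lemma 11). A class of small sets with low VC dimension cannot capture even a small part of the Gaussian noise around a typical point, although the set may be chosen after seeing the point.

For partitions fixed in advance, obstructions of this kind are known from metric decompositions and locality-sensitive hashing (Charikar et al., 1998; Motwani et al., 2007). Those arguments use disjointness, whereas the sets of a VC class may overlap without limit. Pestov (2008) combines VC bounds with concentration of measure to limit metric trees, on data whose intrinsic dimension is high.

The closest work on general VC classes concerns the question of Alon et al. (2021) on extending large-margin halfspaces to total classes. Blondal et al. (2025) show that the Littlestone dimension of every extension grows with $D$. Bourneuf et al. (2026) show, by Ramsey theory, that the VC dimension tends to infinity as well. In that problem every cap of a fixed radius lies entirely inside a set of the class. Our clusters need only capture a $1/n$ fraction of the noise around a polynomially small fraction of the centers, and we need polynomial dependence on the noise radius.

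## 2. Preliminaries

Throughout, $\mathcal X=\{x\in\mathbb R^D:\|x\|\le1/2\}$, $\log$ is to base 2, and $c_0,c_1,\dots\ge1$ are absolute constants. Clusters are Borel sets, and we make the usual measurability assumptions of VC theory.

### 2.1. Hierarchical partitioning and labeling

The notions in this subsection are those of KUB.

**Definition 1 (Procedures)** *A procedure $T$ maps random bits $\rho$ and a sample $X_{1:n}\in\mathcal X^n$ to levels $T_0=\{\mathcal X\},T_1,T_2,\dots$. Level $l$ consists of disjoint subsets of $\mathcal X$ of diameter at most $2^{-l}$, which each meet the sample and together cover it. The partition of the sample at each level refines the one at the level before.*

*The tree has **growth rate** $\kappa$ if $|T_l|\le2^{\kappa l}$ for all $l$. Let $\mathcal C_T(\rho)$ be the class of clusters produced with bits $\rho$, over all levels and all samples in $\mathcal X^n$. We write $V_{T,\delta}\le V$ if $\mathcal C_T(\rho)$ has VC dimension at most $V$ with probability at least $1-\delta$.*

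By *the labeler* we mean Algorithm 1 of KUB. It starts with the root active, and treats an active cluster at level $l$ as follows.

- If the cluster holds fewer than $\epsilon n$ points, it requests all their labels.
- Otherwise it queries $9\ln(8/\delta_l)/\epsilon$ random points of the cluster, where $\delta_l$ is $\delta2^{-l-1}$ divided by the number of active clusters. It assigns the majority label if the minority fraction is at most $\epsilon/3$, and activates the children if not.

### 2.2. Low-dimensional samples

**Definition 2 (Doubling dimension)** *A set has doubling dimension at most $d$ if, for every $\Delta$, each of its subsets of diameter at most $\Delta$ is a union of at most $2^d$ sets of diameter at most $\Delta/2$.*

This agrees with the definition by balls up to a constant factor.

**Definition 3 (Optimal growth rate)** *Let $\kappa^*(D,d,V)$ be the infimum of the numbers $\kappa$ with the following property. For every $n$ there is a procedure with $V_{T,1/4}\le V$ that, on each sample of doubling dimension at most $d$, has growth rate $\kappa$ with probability at least $3/4$.*

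## 3. Partitioning Procedure

The procedure that matches our lower bound intersects sets from three families, all fixed before the sample is seen. They are constructed in Appendix A. Put $\eta=V/(32D)$ and $l_0=\lceil\log D\rceil$.

- $\mathcal G_l$ is a randomly shifted dyadic grid with cells of diameter at most $2^{-l}$ (Lemma 12).
- $\mathcal Q_i$ is a grid in a random projection to $O(d)$ dimensions. It typically cuts the sample into few pieces of diameter at most $2^{-i}$ (Lemma 13).
- $\mathcal B_l$ is a family of balls of radius $2^{-l-1}$ with small overlap. Every subset of $\mathcal X$ of diameter at most $\eta2^{-l-1}$ lies in one of them (Lemma 14).

> **Algorithm 1** Partition$(X_{1:n},d,V)$
>
> 1. Set $i(l)=l+1+\lceil\log(1/\eta)\rceil$.
> 2. Return the dyadic tree $(\mathcal G_l)_{l\ge1}$ if $V\le\sqrt D$, or if $D$ is below a suitable absolute constant. Do the same if, for some $1\le l\le l_0$, the sample points in a cell of $\mathcal Q_{i(l)}$ have diameter above $2^{-i(l)}$.
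> 3. For $1\le l\le l_0$ and each $Q\in\mathcal Q_{i(l)}$ meeting the sample, choose $B\in\mathcal B_l$ containing $Q\cap X_{1:n}$. Put $Q\cap B$ in $T_l$.
> 4. For $l>l_0$, let $T_l$ consist of the sets $C\cap G$ with $C\in T_{l_0}$ and $G\in\mathcal G_l$.
>
> All clusters are intersected with $\mathcal X$, and those missing the sample are dropped.

The procedure serves to establish the rate. We make no claim about its running time.

## 4. Results

### 4.1. Upper bound

**Theorem 4** *Let $d\ge1$ and $2\le V\le D/2$. For every $\rho$, the clusters of Algorithm 1 form a class of VC dimension at most $V$. On each sample of doubling dimension at most $d$, its tree has growth rate $O(d\log(D/V))$ with probability at least $3/4$.*

The proof is in Appendix B.

### 4.2. Lower bound

Our main result applies to every procedure, whatever the shape of its clusters. It is proved in Section 6.

**Theorem 5** *There is a constant $c_0$ for which the following holds. Let $7\le d\le D$, $n\ge2$ and $V\ge1$ satisfy*

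$$c_0\,n^{c_0/d}\,V\ln(nD)\le D. \tag{2}$$

*For every procedure with $V_{T,1/4}\le V$ there is a distribution $\mu$ on $\mathcal X$ under which the sign of the first coordinate is a fair coin, and for which, with probability at least $3/5$ over $\rho$ and $X_{1:n}\sim\mu^n$:*

*(a) The sample has doubling dimension at most $d$. The sign of the first coordinate divides it into two sets of diameter at most $1/2$, at distance at least $1/5$.*

*(b) Every $C\in\mathcal C_T(\rho)$ of diameter at most $1/2$ contains at most $c_0V\ln n$ sample points. In particular,*

$$|T_1|\ \ge\ \frac{n}{c_0V\ln n}.$$

Two clusters would suffice at level 1. At the other extreme, the class of sets with at most $V$ points has VC dimension $V$, and it covers each half of the sample by arbitrary groups of size $V$. The theorem says that this trivial grouping is optimal up to a factor $O(\ln n)$.

## 5. Instantiation of Results

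### 5.1. The optimal growth rate

**Theorem 6** *There is a constant $c_1$ such that, if $d\ge1$, $V\ge2$ and $D/V\ge\max\{D^{c_1/d},(c_1d\ln D)^2\}$, then*

$$c_1^{-1}\,d\log(D/V)\ \le\ \kappa^*(D,d,V)\ \le\ c_1\,d\log(D/V).$$

**Proof** Take $c_1\ge16c_0$. The hypothesis forces $c_1\le d\le D$ and $V\le D/2$, so for $c_1$ large the upper bound is Theorem 4.

For the lower bound, put $R=D/V$ and $n=\lfloor R^{d/(2c_0)}\rfloor$. Then $n\ge D^8$, $n^{c_0/d}\le\sqrt R$, and $c_0\ln(nD)\le c_0d\ln D\le\sqrt R$. Hence (2) holds, and in particular $c_0V\ln n\le D$.

By Theorem 5 and averaging, some sample of doubling dimension at most $d$ has $|T_1|\ge n/D\ge n^{7/8}$ with probability at least $3/5$ over $\rho$. Therefore $\kappa^*\ge\frac78\log n\ge d\log R/(8c_0)$. ■

The shifted dyadic tree has $V\le2$ and rate $O(d\log D)$, by Lemma 12. For fixed $d\ge100c_1$ and large $D$, its rate is thus optimal up to an absolute constant among all procedures with $V\le D^{0.99}$. For fixed $d$, we leave open whether Theorem 4 is tight when $V>D^{1-c_1/d}$.

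### 5.2. Label queries

**Corollary 7** *There is an absolute constant $\epsilon_0>0$ for which the following holds. Let $0<\epsilon\le\epsilon_0$, $0<\delta\le1/4$, $7\le d\le D$ and $n^{1+c_0/d}\ln D\le D$. Let $T$ be any procedure with $V_{T,\delta}\le V$, where $V\ge1$ satisfies (1). Label each point by the sign of its first coordinate.*

*Then for some $\mu$, with probability at least $1/2$, the sample satisfies Theorem 5(a) and the labeler run on $T$ requests all $n$ labels. On the same event, the labeler requests $O(\ln(1/\delta)/\epsilon)$ labels on a tree whose first level consists of the two classes.*

**Proof** By (1), $V\ln n\le\epsilon^2n$ and $n\ge\epsilon^{-2}$. Since $\ln(nD)\le2\ln n\ln D$, condition (2) holds once $2c_0\epsilon_0^2\le1$. Take $\mu$ from Theorem 5.

The labels are fair coins. For small $\epsilon_0$, Hoeffding's inequality shows that with probability at least $9/10$, each class holds at least a third of the sample and the root fails the purity test.

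Intersect this event with that of Theorem 5. Every cluster of $T_1$ is then active and holds at most $c_0\epsilon^2n<\epsilon n$ points, so all labels are requested. On the other tree, both clusters of level 1 are large and pure, and the labeler stops there. ■

The labeling problem here is easy. The corollary shows that requirement (1) excludes every procedure that would let the labeler exploit this, until $n$ is nearly as large as $D$.

### 5.3. Exactly low-dimensional supports

Suppose instead that the whole support has doubling dimension $d$, and that diameters and VC dimension are measured on the support alone. This is the setting of Section 5.2 of KUB. Lemma 13, applied to the support, then gives $V\le2$ and $\kappa=O(d)$ with probability $7/8$, so there is no trade-off.

Theorem 5 shows that this assumption cannot be weakened to low dimension of the sample. Its distributions have high-dimensional support, but their samples lie within $O(n^{-1/d})$ of an affine subspace of dimension at most $d$.

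## 6. Analysis of the Lower Bound in Theorem 5

The central statement of this section is Lemma 11. We use two standard facts about a class of VC dimension at most $V$, where $V\ge1$.

**Lemma 8 (Relative deviations; see Boucheron et al., 2005, Theorem 5.1)** *Let $\mu_n$ be the empirical measure of $n\ge2$ independent draws from $\mu$. With probability at least $19/20$, every set $C$ of the class satisfies $\mu_n(C)\le2\mu(C)+c_2V\ln(n)/n$.*

**Lemma 9 (Haussler, 1995)** *Let $\gamma$ be a probability measure and $0<\varepsilon\le1$. A subclass in which $\gamma(F\triangle F')>\varepsilon$ for all distinct members has at most $e(V+1)(2e/\varepsilon)^V$ elements.*

From now on, $\xi$ is a standard Gaussian vector in $\mathbb R^k$ and $\gamma$ is its law. Write $b(F)=\mathbb E[\xi\mid\xi\in F]$ for the barycenter of $F$. The next lemma says that a VC class has too few barycenters to align one with a sub-Gaussian vector.

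**Lemma 10 (Barycenters)** *Let $\mathcal F$ be a finite class of subsets of $\mathbb R^k$ of positive measure, with VC dimension at most $V$. Let $(F,S)$ be a random element of $\mathcal F\times\mathbb R^k$, with arbitrary dependence, such that $\mathbb Ee^{v\cdot S}\le e^{\|v\|^2/2}$ for all $v$. Then for every $L>0$,*

$$\mathbb E\big[L\,b(F)\cdot S-L^2\|b(F)\|^2\big]\le c_3V\Big(\ln\big(2k(1+L)\big)+\mathbb E\ln\frac1{\gamma(F)}\Big).$$

**Proof** For $j\ge1$ let $\mathcal F_j$ consist of the sets with measure in $(e^{-j},e^{1-j}]$. Let $\mathcal N_j$ be a maximal $\varepsilon_j$-separated subclass of $\mathcal F_j$, where $\varepsilon_j=e^{-2j}/(k(1+L)^2)$. Let $J$ be the index with $F\in\mathcal F_J$, and choose $F'\in\mathcal N_J$ with $\gamma(F\triangle F')\le\varepsilon_J$.

The coordinate functions are orthonormal in $L^2(\gamma)$, so Bessel's inequality gives

$$\|b(F)-b(F')\|^2\le\Big\|\frac{\mathbb 1_F}{\gamma(F)}-\frac{\mathbb 1_{F'}}{\gamma(F')}\Big\|^2_{L^2(\gamma)}=\frac{\gamma(F\triangle F')}{\gamma(F)\gamma(F')}\le\frac1{kL^2}.$$

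Put $v=Lb(F)$ and $v'=Lb(F')$. Then

$$v\cdot S-\|v\|^2\le\big(v'\cdot S-\tfrac12\|v'\|^2\big)+\|S\|/\sqrt k+1.$$

The hypothesis on $S$ gives $\mathbb E\|S\|^2\le k$. Summing over the nonempty $\mathcal N_j$, it also gives

$$\mathbb E\,\frac{e^{v'\cdot S-\|v'\|^2/2}}{2^J|\mathcal N_J|}\le\sum_j\frac1{2^j|\mathcal N_j|}\sum_{H\in\mathcal N_j}\mathbb E\,e^{Lb(H)\cdot S-L^2\|b(H)\|^2/2}\le1.$$

By Jensen's inequality, $\mathbb E[v\cdot S-\|v\|^2]\le2+\mathbb E\ln(2^J|\mathcal N_J|)$. Now use Lemma 9 and $J\le1+\ln(1/\gamma(F))$. ■

Let $\mathbb T=(\mathbb R/\mathbb Z)^k$, with total volume 1. We identify sets and functions on $\mathbb T$ with their periodic lifts, which preserves VC dimension. Write $P_tf(x)=\mathbb Ef(x+\sqrt t\,\xi)$, so that $2\partial_tP_tf=\Delta P_tf$.

**Lemma 11 (A VC class that captures noise has a large member)** *Let $\mathcal F$ be a class of Borel subsets of $\mathbb T$ with VC dimension at most $V$, and let $r,p,\alpha\in(0,1]$. Suppose that the set*

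$$O=\Big\{a\in\mathbb T:\ \sup_{F\in\mathcal F}\mathbb P(a+r\xi\in F)>p\Big\}$$

*has volume greater than $\alpha$. Then $\nu=\sup_{F\in\mathcal F}\mathrm{vol}(F)$ satisfies*

$$\ln\frac1\nu\ \le\ \frac k{100}+\frac{c_4V}{r^6}\ln\frac{2kV}{rp\alpha}.$$

The proof widens the noise until it covers the torus, and tracks a functional along the way. Heat-flow interpolation is a classical method (see Bennett et al., 2008), and the use of an exponent below 1 is inspired by reverse hypercontractivity (Borell, 1982). Our functional can decrease only through a correlation between a barycenter and a sub-Gaussian vector, which Lemma 10 controls.

**Proof**

*Step 1: the functional.* The set $O$ is the union of the open sets $\{P_{r^2}\mathbb 1_F>p\}$. We can therefore choose finitely many $F_i\in\mathcal F$ and disjoint Borel sets $O_i$ of positive volume such that

$$\sum_i\mathrm{vol}(O_i)\ge\alpha,\qquad P_{r^2}\mathbb 1_{F_i}>p\ \text{ on }O_i.$$

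Set $\beta=r^2/4$, $m=2c_3V/\beta^2$ and $M=m/\beta$. Note that $m\ge4$. For $\theta\in[0,1]$, put $s=\beta+\theta$ and $t=\beta(2-\theta)$, and define

$$f_i=P_t\mathbb 1_{F_i},\qquad g_i=P_s\mathbb 1_{O_i},\qquad Z(x,y)=\sum_if_i(x)^Mg_i(y),\qquad U=Z^\beta.$$

These functions are smooth, periodic and positive. Also $f_i\le1$ and $\sum_ig_i\le1$. Let $\varphi$ be the density of $\sqrt\beta\,\xi$, and write

$$\langle H\rangle=\int_{[0,1)^k}\int_{\mathbb R^k}H(x,y)\,\varphi(y-x)\,dy\,dx.$$

We study $W(\theta)=\langle U\rangle$ and $w(\theta)=-\ln W(\theta)$.

*Step 2: the endpoints.* For bounded periodic $\psi$, symmetry of the heat kernel gives

$$\langle\psi(x)g_i(y)\rangle=\int_{O_i}P_{\beta+s}\psi.$$

By concavity, $U\ge\sum_if_i^mg_i$. At $\theta=0$ we have $\beta+s+t=r^2$, so Jensen's inequality yields

$$W(0)\ge\sum_i\int_{O_i}\big(P_{r^2}\mathbb 1_{F_i}\big)^m\ge\alpha p^m. \tag{3}$$

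At $\theta=1$ we have $\beta+s+t\ge1$. At such times the heat kernel of $\mathbb T$ is at most $(1+2\sum_{j\ge1}e^{-2\pi^2j^2})^k\le e^{k/100}$. Using $f_i^M\le f_i$,

$$W(1)\le\langle Z\rangle^\beta\le\Big(\sum_i\int_{O_i}P_{\beta+s+t}\mathbb 1_{F_i}\Big)^\beta\le\big(e^{k/100}\nu\big)^\beta. \tag{4}$$

*Step 3: the derivative.* Fix $\theta$. Let $\mathbb E_*$ be expectation over $(x,y,i)$ with probability density

$$W^{-1}\varphi(y-x)\,Z(x,y)^{\beta-1}f_i(x)^Mg_i(y).$$

Define the random vectors

$$h=m\nabla\ln f_i(x),\qquad\bar h=\mathbb E_*[h\mid x,y],\qquad\zeta=\nabla_y\ln Z(x,y).$$

Then $\nabla_xU=U\bar h$. The heat equations for $g_i$ and $f_i$ give

$$2\partial_sZ=\Delta_yZ,\qquad 2\partial_tZ=\Delta_xZ-M(M-1)\sum_if_i^Mg_i\|\nabla\ln f_i\|^2.$$

By the chain rule, and since $\|\bar h\|^2\le\mathbb E_*[\|h\|^2\mid x,y]$,

$$\begin{aligned}
2\partial_sU&=\Delta_yU+\beta(1-\beta)U\|\zeta\|^2,\\
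2\partial_tU&=\Delta_xU+\Big(\frac1\beta-1\Big)U\|\bar h\|^2-\Big(\frac1\beta-\frac1m\Big)U\,\mathbb E_*[\|h\|^2\mid x,y]\\
&\le\Delta_xU-\Big(1-\frac1m\Big)U\,\mathbb E_*[\|h\|^2\mid x,y].
\end{aligned}$$

For smooth $H$ on $\mathbb T\times\mathbb T$, translation invariance gives $\langle\partial_{x_j}H+\partial_{y_j}H\rangle=0$. Gaussian integration by parts gives $\langle\partial_{y_j}H\rangle=\langle H\cdot(y_j-x_j)/\beta\rangle$. Hence

$$\langle\Delta_xU\rangle=\langle\Delta_yU\rangle=-\sum_j\langle\partial_{y_j}\partial_{x_j}U\rangle=W\,\mathbb E_*\Big[h\cdot\frac{x-y}\beta\Big].$$

Put $S=(x-y)/\beta+\beta\zeta$. Since $d/d\theta=\partial_s-\beta\partial_t$, the last two displays give

$$\frac{2W'}W\ge(1-\beta)\,\mathbb E_*[h\cdot S]+\beta(1-\beta)\,\mathbb E_*\big[\|\zeta\|^2-h\cdot\zeta\big]+\beta\Big(1-\frac1m\Big)\mathbb E_*\|h\|^2.$$

Now $\|\zeta\|^2-h\cdot\zeta\ge-\|h\|^2/4$ and $m\ge4$. Therefore

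$$2w'\le\mathbb E_*\Big[-(1-\beta)\,h\cdot S-\frac\beta2\|h\|^2\Big]. \tag{5}$$

*Step 4: $S$ is sub-Gaussian given $x$.* The conditional density $\pi(y)$ of $y$ is proportional to $\varphi(y-x)Z(x,y)^\beta$. Thus $S=\nabla\ln\pi(y)$.

The function $e^{\|y\|^2/(2s)}Z(x,y)$ is the Laplace transform of a positive measure, so it is log-convex in $y$. Since $1/\beta+\beta/s\le2/\beta$, the function $\ln\pi(y)+\|y\|^2/\beta$ is convex. For each fixed $v$, this gives

$$\pi(y+v)\ge\pi(y)\exp\big(v\cdot S-\|v\|^2/\beta\big).$$

Integrating over $y$ yields $\mathbb E_*[e^{v\cdot S}\mid x]\le e^{\|v\|^2/\beta}$. (Such bounds on a score are known; see Altschuler and Chewi, 2024.) Given $x$, the vector $\tilde S=-(1-\beta)\sqrt{\beta/2}\,S$ therefore meets the hypothesis of Lemma 10.

*Step 5: using the VC dimension.* Given $x$, the sets $F_i^x=(F_i-x)/\sqrt t$ form a class of VC dimension at most $V$. They satisfy

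$$\gamma(F_i^x)=f_i(x),\qquad b(F_i^x)=\sqrt t\,\nabla\ln f_i(x).$$

Put $v=(\beta/2)^{3/2}h$. Then $v=L\,b(F_i^x)$ with $L=(\beta/2)^{3/2}m/\sqrt t\le m$, and (5) becomes

$$w'\le\frac2{\beta^2}\,\mathbb E_*\big[v\cdot\tilde S-\|v\|^2\big].$$

Apply Lemma 10 conditionally on $x$, and average. By the choice of $m$,

$$w'\le m\ln(4km)+\mathbb E_*\ln\big(f_i(x)^{-m}\big).$$

Concavity gives $\sum_if_i^{M(1-\beta)}g_i\le Z^{1-\beta}$, so

$$\mathbb E_*f_i(x)^{-m}=W^{-1}\Big\langle Z^{\beta-1}\sum_if_i^{M(1-\beta)}g_i\Big\rangle\le W^{-1}.$$

By Jensen's inequality, $w'\le m\ln(4km)+w$ on $[0,1]$. Integrating and using (3),

$$w(1)\le e\big(w(0)+m\ln(4km)\big)\le e\,m\ln\frac{4km}{p\alpha}.$$

By (4), $\ln(1/\nu)\le k/100+w(1)/\beta$. Substituting the values of $m$ and $\beta$ finishes the proof. ■

### 6.1. Proof of Theorem 5

*The distributions.* Set

$$q=\lfloor d/7\rfloor,\qquad k=\lfloor(D-q)/2\rfloor,\qquad r=\tfrac1{40}(10n^2)^{-1/q}.$$

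Then $q\ge d/14$ and $k\ge D/4$. In each of the two balls of $\mathbb R^q$ with radius $1/10$ and centers $\pm e_1/5$, choose $10n^2$ points at mutual distance at least $r$. This is possible because a maximal such set has at least $(10r)^{-q}$ points. Let $\Omega$ be the resulting set of $20n^2$ points.

Embed $\mathbb T$ in $\mathbb R^{2k}$ by $\iota(u)=\frac2{5\sqrt k}(\cos2\pi u_j,\sin2\pi u_j)_{j\le k}$. Then $\|\iota(u)\|=2/5$, and

$$\|\iota(u)-\iota(u')\|^2=\frac{16}{25k}\sum_j\sin^2\pi(u_j-u_j'). \tag{6}$$

For $a\in\mathbb T$, let $\mu_a$ be the law of $(z,\iota(a+r\xi))$, where $z$ is uniform on $\Omega$ and independent of $\xi$. Append a zero coordinate if $q+2k<D$. Since $\|z\|\le3/10$, this is a distribution on $\mathcal X$. The sign of its first coordinate is a fair coin.

We draw $a$ uniformly and independently of $\rho$. It suffices to prove (a) and (b) with probability $3/5$ in this experiment, since some fixed $a$ then does as well.

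*Part (a).* The $n$ values of $z$ are distinct except with probability $1/40$. All $n$ noise vectors satisfy $\|\xi\|\le2\sqrt k$ except with probability $ne^{-k/2}$, which is at most $1/40$ by (2) for large $c_0$.

Assume both events. By (6), the second components of any two sample points are within $16\pi r/5\le11r$. Each sign class thus has diameter at most $\sqrt{(1/5)^2+(11/40)^2}<1/2$. The classes are at least $1/5$ apart.

The first components of any two sample points are at least $r$ apart. So projection onto $\mathbb R^q$ shrinks distances in the sample by a factor of at most 12. A subset of diameter $\Delta$ projects into a ball of radius $\Delta$, which can be covered by $97^q\le2^d$ balls of radius $\Delta/48$. The sample points over each of these balls have diameter at most $\Delta/2$. This proves (a).

*Part (b).* With probability at least $3/4$, the class $\mathcal C_T(\rho)$ has VC dimension at most $V$. Fix such a $\rho$, and let $\mathcal C$ consist of the members of diameter at most $1/2$. For each $z\in\Omega$, the slices

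$$C_z=\{u\in\mathbb T:(z,\iota(u))\in C\},\qquad C\in\mathcal C,$$

form a class of VC dimension at most $V$.

The slices are small. If $u'\in C_z$, then by (6) every $u\in C_z$ has $\frac1k\sum_j\sin^2\pi(u_j-u'_j)\le25/64$. For uniform $u$ the summands are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's inequality gives

$$\mathrm{vol}(C_z)\le e^{-2k(7/64)^2}\le e^{-k/50}.$$

Let $O_z$ be the set of $a$ such that $\mathbb P(a+r\xi\in C_z)>1/n$ for some $C\in\mathcal C$. Suppose $\mathrm{vol}(O_z)>1/(400n^2)$. Then Lemma 11 gives

$$\frac D{400}\le\frac k{100}\le\frac{c_4V}{r^6}\ln\frac{800\,kVn^3}r=O\big(n^{168/d}\,V\ln(nD)\big),$$

where we used $r^{-6}=O(n^{12/q})$, $1/r\le400n^2$ and $V\le D$. For large $c_0$ this contradicts (2).

Hence $a$ avoids all $20n^2$ sets $O_z$ except with probability $1/20$. In that case, averaging over $z$ gives $\mu_a(C)\le1/n$ for every $C\in\mathcal C$. By Lemma 8, except with a further probability $1/20$, each $C\in\mathcal C$ holds at most $2+c_2V\ln n\le c_0V\ln n$ sample points. This proves (b).

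The failure probabilities sum to at most $\frac1{40}+\frac1{40}+\frac14+\frac1{20}+\frac1{20}=\frac25$. ■

## Appendix A. Grids, Projections and Covers

The three constructions use standard ideas: random shifts, chaining under a random projection (Hunt and Kaloshin, 1999; Indyk and Naor, 2007), and random coverings (Erdős and Rogers, 1962). In Lemmas 12 and 13, $A\subset\mathcal X$ is any fixed set of doubling dimension at most $d$, with $d\ge1$. The partitions do not depend on $A$.

**Lemma 12** *There are random nested partitions $\mathcal G_l$, $l\ge1$, of $\mathbb R^D$ into cubes of diameter at most $2^{-l}$ with the following property. With probability at least $7/8$, for all $l$, at most $2^{O(d(l+\log D))}$ cubes of $\mathcal G_l$ meet $A$.*

**Proof** Shift all dyadic grids by one uniform vector in $[0,1]^D$. Let $\mathcal G_l$ have side $2^{-j}$, where $j=l+\lceil\frac12\log D\rceil$.

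The set $A$ is a union of at most $2^{d(j+\lceil\log D\rceil)}$ sets, each inside an axis-parallel box of side $2^{-j}/D$. Such a box meets at most $(1+1/D)^D\le e$ cubes in expectation. Apply Markov's inequality with failure probability $2^{-l-3}$ at level $l$. ■

The cells of nested partitions have VC dimension at most 2, because those containing a given point form a chain.

**Lemma 13** *There are random nested partitions $\mathcal Q_i$, $i\ge2$, of $\mathbb R^D$ with the following property. With probability at least $7/8$, for all $i$, at most $2^{O(di)}$ cells of $\mathcal Q_i$ meet $A$, each in a set of diameter at most $2^{-i}$.*

**Proof** Let $\ell=\lceil22d\rceil$, and let $\Pi$ be an $\ell\times D$ matrix of independent $N(0,1/\ell)$ entries. Let $\mathcal Q_i$ be the preimage under $\Pi$ of the grid of side $2^{-6i}/\sqrt\ell$.

Choose maximal subsets $A_1\subset A_2\subset\cdots$ of $A$ such that distances in $A_i$ exceed $2^{-8i}$. Then $|A_i|\le2^{8id}$. By the Chernoff bounds for $\chi^2_\ell$, the map $\Pi$ distorts a given length by a factor above $u>1$ with probability at most $2(\sqrt e/u)^\ell$. So, except with probability $\sum_{i\ge1}2^{16id+1-i\ell}\le1/8$, it distorts all distances in each $A_i$ by a factor of at most $4^i$.

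Assume this event. For $x\in A$ choose $x_i\in A_i$ within $2^{-8i}$ of $x$. Then

$$\|\Pi x-\Pi x_i\|\le\sum_{j\ge i}4^{j+1}\cdot2\cdot2^{-8j}\le9\cdot2^{-6i}.$$

By comparing volumes, a ball of this radius meets at most $(10\sqrt{2\pi e})^\ell$ grid cubes. This gives the count.

If $x,x'\in A$ share a cell, then $\|\Pi x_i-\Pi x_i'\|\le19\cdot2^{-6i}$. Hence $\|x-x'\|\le19\cdot2^{-4i}+2\cdot2^{-8i}\le2^{-i}$. ■

**Lemma 14** *Let $D$ exceed a suitable absolute constant, $1/D\le\eta\le1/8$ and $1/(4D)\le R\le1$. There is a finite family of balls of radius $R$ such that each subset of $\mathcal X$ of diameter at most $\eta R$ lies in one of them, and each point of $\mathcal X$ lies in at most $D^2e^{4\eta D}$ of them.*

**Proof** Take an $\eta R$-net of $\mathcal X$ with at most $(5D^2)^D$ points. Draw the centers from a Poisson process on the ball of radius 3, with intensity such that a ball of radius $(1-2\eta)R$ receives $D^2/3$ centers on average. A ball of radius $(1+\eta)R$ then receives at most $e^{4\eta D}D^2/3$ on average.

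Around a given net point, the smaller ball is empty with probability $e^{-D^2/3}$. The larger one exceeds three times its mean with probability at most $e^{-D^2/3}$. For large $D$, some outcome avoids both events at every net point.

A set of diameter at most $\eta R$ lies within $2\eta R$ of a net point, which gives the first claim. If a ball of the family contains $x\in\mathcal X$, its center is within $(1+\eta)R$ of the net point nearest to $x$, which gives the second. ■

## Appendix B. Proof of Theorem 4

If $V\le\sqrt D$ or $D$ is bounded, then $\log D=O(\log(D/V))$, and Lemma 12 proves the theorem.

Otherwise, Lemma 14 with $\eta=V/(32D)$ and $R=2^{-l-1}$ supplies $\mathcal B_l$ for $1\le l\le l_0$. Step 3 of the algorithm is possible because $2^{-i(l)}\le\eta2^{-l-1}$. The clusters of each level are disjoint and have the required diameter. The induced partitions of the sample are nested because the $\mathcal Q_i$ and the $\mathcal G_l$ are.

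*VC dimension.* Every cluster has the form $B\cap Q\cap G\cap\mathcal X$, where any of $B,Q,G$ may be $\mathbb R^D$. Suppose a set of $N=\lfloor V\rfloor+1\le D$ points is shattered, and fix one of its points $x$. Then $2^{N-1}$ traces contain $x$.

There are at most $1+l_0D^2e^{V/8}\le D^3e^{V/8}$ choices of $B$ containing $x$. The cells $Q$ containing $x$ form a chain, so they have at most $N$ traces, and the same holds for $G$. Thus $2^{V-1}\le D^5e^{V/8}$. This is false for $V>\sqrt D$ and large $D$.

*Growth rate.* With probability at least $3/4$, the conclusions of Lemmas 12 and 13 both hold for the sample. For $1\le l\le l_0$ we then have

$$\log|T_l|=O\big(d\,i(l)\big)=O\big(dl\log(D/V)\big).$$

For $l>l_0$, since $i(l_0)=O(l_0)$,

$$\log|T_l|\le\log|T_{l_0}|+O\big(d(l+\log D)\big)=O(dl).\qquad■$$
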